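# A Short Proof of the LUCB Bound for Overlapping Multi-Bandit Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scarlett, Bogunovic, and Cevher bounded the number of arm pulls that a lower/upper confidence bound (LUCB) algorithm needs to find the best arm of every group in a family of overlapping groups. We give a short proof of their theorem, with the same algorithm, constants, and success probability. The proof needs no separating thresholds and no case analysis: the confidence intervals of the two sampled arms form a single interval, whose length bounds the gaps of both arms. The concentration and inversion estimates are proved rather than quoted. The same observation gives their bound for successive elimination, and we also include a direct proof of their lower bound.

## I. Introduction

In best arm identification, a learner samples unknown reward distributions until it can confidently name the one with the highest mean. Scarlett, Bogunovic, and Cevher [1] studied a version in which the arms belong to overlapping groups and a winner is required for every group. For example, one may want the best treatment in each of several categories, where a treatment can fall into more than one category.

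They showed that the number of pulls needed is $\sum_j \Delta_j^{-2}$ up to logarithmic factors, where $\Delta_j$ is the smallest gap of arm $j$ over its groups. Their most involved result is the guarantee for an LUCB-type algorithm [1, Thm. 3]. In this paper, we derive it from an elementary fact about two intersecting intervals.

### A. Related Work

LUCB is due to Kalyanakrishnan *et al.* [2]. Its usual analysis places a threshold between the two best means and shows that, until termination, one of the sampled arms has a confidence bound on the wrong side of it [2]–[5]. The proof in [1] uses one threshold per group. It takes three cases to show that some sampled arm is "bad" in this sense, and three more to show that a well-sampled arm cannot be bad.

Closest to our argument are analyses that compare gaps directly with confidence widths. Gabillon *et al.* [6] do this for UGapE, which chooses its leading arm differently from LUCB. They first compare the endpoints of two intervals, and then split into cases according to which arm is pulled and whether it is optimal. We take from their work the idea of singling out the arm with the wider interval.

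Kaufmann and Koolen [7] obtain related bounds for game trees, with separate lemmas for UGapE and LUCB. For the more general linear model, Xu *et al.* [8] and Réda *et al.* [9] bound the gaps of both candidate arms at once. With individual confidence intervals, their inequality gives three times the sum of the two radii, whereas Lemma 3 below gives twice the sum.

The confidence radius comes from the finite law of the iterated logarithm of Jamieson *et al.* [10], whose proof controls a random walk on a geometric grid and then separately between grid points. In [1], this result and an inversion of the radius are both quoted from [3].

### B. Contributions

We prove [1, Thm. 3] at full strength. The entire proof consists of Lemmas 1–3 and Section V, and the only outside result it uses is Doob's maximal inequality. It is simpler in two respects:

- The thresholds, the bad arms, and all six cases are replaced by Lemma 3. Inequalities of this type are known, as noted above. Our contribution is the case-free proof through the union of two intervals, which we have not seen elsewhere.
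- The two quoted estimates receive short proofs. Concentration needs only one maximal inequality per block (the standard peeling technique), and the inversion is a single chain of inequalities.

To cover all three theorems of [1], we also treat the lower bound in Section III and successive elimination in Section IV. Neither section is needed for the LUCB bound. Our theorem numbers agree with those of [1].

## II. Problem Setup

There are $n$ arms. The successive rewards $X_{j,1},X_{j,2},\dots$ of arm $j$ have distribution $\nu_j$ and mean $\mu_j\in(0,1)$, and all rewards are independent. They are sub-Gaussian with parameter at most $\frac12$, meaning that $\mathbb{E}[e^{\lambda(X_{j,s}-\mu_j)}]\le e^{\lambda^2/8}$ for all real $\lambda$. We write $\hat\mu_{j,k}$ for the average of the first $k$ rewards of arm $j$.

A known family $\mathcal G$ of groups covers the arms. Each $G\in\mathcal G$ has at least two arms and a unique best arm $j^*(G)$; such instances are called *identifiable*. An algorithm stops after a total of $T$ pulls, and is correct if it returns $j^*(G)$ for every $G$. The gaps of [1, Eq. (3)] can be written as

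$$\Delta_j=\min_{G\,:\,j\in G}\ \Big|\mu_j-\max_{j'\in G\setminus\{j\}}\mu_{j'}\Big|\ \in(0,1). \tag{1}$$

Indeed, the inner maximum is the second-best mean of $G$ when $j=j^*(G)$, and the best mean otherwise.

For the upper bounds, fix $\epsilon\in(0,1)$ and $\delta\in\big(0,\frac1e\log(1+\epsilon)\big)$, and set

$$a=1+\epsilon,\qquad \eta=\delta/n,\qquad \gamma=8(1+\sqrt\epsilon)^2(1+\epsilon).$$

The confidence radius after $k$ pulls is

$$U(k)=(1+\sqrt\epsilon)\sqrt{\frac{a}{2k}\log\frac{\log(ak)}{\eta}}. \tag{2}$$

An arm $j$ that has been pulled $k$ times so far has empirical mean $\hat\mu_j=\hat\mu_{j,k}$ and confidence interval

$$I_j=[\mathrm{LCB}(j),\mathrm{UCB}(j)]=[\hat\mu_j-U(k),\ \hat\mu_j+U(k)].$$

The guarantees of [1] are expressed through the quantities

$$B_j=\frac{2\gamma}{\Delta_j^2}\log\frac{2\log\big(\gamma(1+\epsilon)\Delta_j^{-2}\big)}{\delta/n},\qquad p=\frac{2+\epsilon}{\epsilon/2}\Big(\frac{\delta}{\log(1+\epsilon)}\Big)^{1+\epsilon}. \tag{3}$$

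Note that $B_j>1$.

### A. Auxiliary Results

The first two lemmas concern the radius (2). They correspond to the estimates of [3], [10] used in [1].

**Lemma 1.** (Confidence bounds) *With probability at least $1-p$, we have $|\hat\mu_{j,k}-\mu_j|\le U(k)$ for all arms $j$ and all $k\ge1$.*

*Proof.* Fix $j$ and let $S_k=k(\hat\mu_{j,k}-\mu_j)$. Doob's inequality states that a non-negative submartingale satisfies $\mathbb P[\max_{k\le N}Z_k\ge z]\le\mathbb E[Z_{\lfloor N\rfloor}]/z$ for $N\ge1$ and $z>0$. Applying it to $Z_k=e^{\pm\lambda S_k}$ with $\lambda=4x/N$ gives

$$\mathbb P\Big[\max_{k\le N}|S_k|\ge x\Big]\le2e^{-2x^2/N},\qquad x>0. \tag{4}$$

For an integer $q\ge1$, consider the block $a^{q-1}\le k<a^q$. Since $(1+\sqrt\epsilon)^2\ge a$ and $ak\ge a^q$, every $k$ in the block satisfies

$$2\big(kU(k)\big)^2\ \ge\ a\cdot a^q\log\frac{q\log a}{\eta}\ >0.$$

By (4) with $N=a^q$, the claimed bound fails somewhere in the block with probability at most $2\big(\frac{\eta}{q\log a}\big)^a$. Summing over $q$ and $j$, and using $\sum_{q\ge1}q^{-a}\le1+\frac1\epsilon$ and $n\eta^a\le\delta^a$, gives a total of at most $p$. □

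**Lemma 2.** (Inversion of the radius) *If $k\ge1$ and $\Delta_j\le4U(k)$, then $k\le B_j-1$.*

*Proof.* Let $H=\gamma/\Delta_j^2>8$, $L=\log(aH)>2$, and $x=k/H$. Squaring the hypothesis gives $x\le\log\frac{\log(ak)}{\eta}$, so

$$\eta e^x\ \le\ \log(ak)\ =\ L+\log x\ \le\ L(1+x/2)\ \le\ Le^{x/2}.$$

Hence $k=Hx\le2H\log(L/\eta)=B_j-2H\log2\le B_j-1$. □

The next lemma is the key step. We write $|I|$ for the length of an interval $I$.

**Lemma 3.** (Intersecting intervals) *Let $h\ne l$ be arms of a group $G$, and let $I_h\ni\mu_h$ and $I_l\ni\mu_l$ be closed intervals. If the intervals intersect, and one of them has right endpoint at least $\mu_{j^*(G)}$, then*

$$\max\{\Delta_h,\Delta_l\}\le|I_h|+|I_l|. \tag{5}$$

*Proof.* The union $J=I_h\cup I_l$ is an interval containing both $\mu_h$ and $[\mu_l,\mu_{j^*(G)}]$. The number $\max_{j\in G\setminus\{h\}}\mu_j$ lies in $[\mu_l,\mu_{j^*(G)}]$, so (1) gives $\Delta_h\le|J|\le|I_h|+|I_l|$. By symmetry, the same holds for $\Delta_l$. □

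## III. Lower Bound

This section uses the standard change-of-measure method, as does [1]. Instead of invoking the general lemma of Kaufmann *et al.* [11], we apply Jensen's inequality once, in the manner of the Donsker–Varadhan variational bound. We write $D$ for the KL divergence.

**Assumption 1.** The reward distributions belong to a family $\mathcal P$ of mutually absolutely continuous distributions, parametrized by their means in $(0,1)$. The divergence between two members tends to zero as their means approach each other.

**Theorem 1.** (Lower bound) *Under Assumption 1, let $\delta\in(0,1)$, and suppose that an algorithm is correct with probability at least $1-\delta$ on every identifiable instance from $\mathcal P$. Fix one such instance $\nu$. For each $j$, take a group attaining the minimum in (1). Let $\nu_j'\in\mathcal P$ have mean $\mu_j-(1+\alpha)\Delta_j$ if $j$ is best in that group, and $\mu_j+(1+\alpha)\Delta_j$ otherwise, where $\alpha>0$ is small enough to keep these means in $(0,1)$. Then, on $\nu$,*

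$$\mathbb E[T]\ \ge\ \sum_{j=1}^n\frac{\log\frac1{2.4\delta}}{D(\nu_j\|\nu_j')}. \tag{6}$$

*Proof.* We may assume that $\delta<\frac12$ and $\mathbb E[T]<\infty$, since otherwise (6) is trivial. Fix $j$ with $D(\nu_j\|\nu'_j)<\infty$, and let $N_j$ be its total number of pulls. Let $\mathbb P'$ and $\mathbb E'$ refer to the instance with $\nu_j$ replaced by $\nu_j'$. Let $\mathcal C$ be the event that the algorithm stops with the answer that is correct for $\nu$.

We first check that $\mathbb P'[\mathcal C]\le\delta$, even if the modified instance has ties. In that instance, the answer for $\nu$ names a strictly suboptimal arm in the chosen group. Hence $\mathcal C$ has probability at most $\delta$ on all sufficiently close instances with distinct means. The event $\mathcal C\cap\{T\le t\}$ involves finitely many rewards, so its probability is continuous in the means, by Assumption 1 and Pinsker's inequality (total variation is at most $\sqrt{D/2}$). Thus $\mathbb P'[\mathcal C\cap\{T\le t\}]\le\delta$, and we let $t\to\infty$.

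Now put $\rho=\frac{1-\delta}{\delta}>1$, let $Y$ equal $\rho$ on $\mathcal C$ and $1/\rho$ elsewhere, and define

$$\Lambda=\sum_{s=1}^{N_j}\log\frac{d\nu_j}{d\nu'_j}(X_{j,s}).$$

Each pull is chosen before its reward is seen, so $\mathbb E[\Lambda]=\mathbb E[N_j]D(\nu_j\|\nu_j')$ (Wald's identity). On $\{T=t\}$, the likelihood ratio of $\mathbb P'$ to $\mathbb P$ for the observed history is $e^{-\Lambda}$. Summing over $t$ gives

$$\mathbb E[Ye^{-\Lambda}]\le\mathbb E'[Y]\le\delta\rho+(1-\delta)/\rho=1.$$

By Jensen's inequality, $\mathbb E[\log Y-\Lambda]\le0$, and therefore

$$\mathbb E[N_j]D(\nu_j\|\nu_j')\ \ge\ \mathbb E[\log Y]\ \ge\ (1-2\delta)\log\rho\ \ge\ \log\frac1{2.4\delta}. \tag{7}$$

The last step is a numerical inequality from [11], verified in the Appendix. Dividing by the divergence and summing over $j$ proves (6). □

## IV. Successive Elimination Algorithm

Algorithm 1 keeps a set of candidates for each group, and samples the candidates of every group that still has at least two.

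**Algorithm 1** Successive elimination [1]

Set $M_0^{(G)}=G$ for all $G$, and $\mathcal A_0=\{1,\dots,n\}$. In epoch $i=1,2,\dots$:

1. Pull each arm of $\mathcal A_{i-1}$ once.
2. For each $G$, set $M_i^{(G)}=\{j\in M_{i-1}^{(G)}:\mathrm{UCB}(j)\ge\max_{j'\in G}\mathrm{LCB}(j')\}$.
3. Let $\mathcal A_i$ be the union of the sets $M_i^{(G)}$ having at least two elements.
4. If $\mathcal A_i=\emptyset$, return the remaining candidate of each group (any arm if none remains).

Here elimination is permanent. The displays [1, Eqs. (15), (17)] let $j$ range over all of $G$. However, the proof there relies on eliminated arms no longer being pulled and on active arms having equal pull counts, and we have written the algorithm accordingly.

**Theorem 2.** (Upper bound for successive elimination) *With probability at least $1-p$, Algorithm 1 stops with the correct output after at most $\sum_{j=1}^nB_j$ pulls.*

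*Proof.* We work on the event of Lemma 1. The arm $j^*(G)$ always passes the test in Step 2, since $\mathrm{UCB}(j^*(G))\ge\mu_{j^*(G)}\ge\mu_{j'}\ge\mathrm{LCB}(j')$ for all $j'\in G$. Thus any output is correct.

Suppose that $h\in\mathcal A_i$ with $i\ge1$, so that $h$ lies in some $M_i^{(G)}$ with at least two elements. Choose $l\in M_i^{(G)}\setminus\{h\}$ such that $j^*(G)\in\{h,l\}$. Both arms passed the test, so their intervals intersect. Both have exactly $i$ pulls, because the sets $\mathcal A_i$ are decreasing. Lemma 3 gives $\Delta_h\le4U(i)$, and Lemma 2 gives $i+1\le B_h$. Since $h$ is pulled in epoch $i+1$ only if $h\in\mathcal A_i$, it is pulled at most $B_h$ times. □

## V. LUCB-Type Algorithm

We now turn to the main theorem. In each round, Algorithm 2 samples the empirical leader of one group together with its strongest challenger. Ties are broken arbitrarily.

**Algorithm 2** LUCB for overlapping groups [1]

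Pull each arm once, and then repeat:

1. For each $G\in\mathcal G$, compute
$$h^{(G)}=\arg\max_{j\in G}\hat\mu_j,\qquad l^{(G)}=\arg\max_{j\in G\setminus\{h^{(G)}\}}\mathrm{UCB}(j),\qquad w^{(G)}=\mathrm{UCB}(l^{(G)})-\mathrm{LCB}(h^{(G)}).$$
2. If $w^{(G)}\le0$ for all $G$, return $(h^{(G)})_{G\in\mathcal G}$.
3. Otherwise, choose $G$ maximizing $w^{(G)}$, and pull both $h^{(G)}$ and $l^{(G)}$.

**Theorem 3.** (Upper bound for LUCB) *Let $\epsilon\in(0,1)$ and $\delta\in\big(0,\frac1e\log(1+\epsilon)\big)$, and let $B_j$ and $p$ be as in (3). With probability at least $1-p$, Algorithm 2 stops with the correct output after at most $2\sum_{j=1}^nB_j$ pulls.*

*Proof.* We work on the event of Lemma 1. In any round and any group $G$, writing $h=h^{(G)}$ and $l=l^{(G)}$, we have

$$\mu_j\le\mathrm{UCB}(j)\le\mathrm{UCB}(l)\qquad\text{for all }j\in G\setminus\{h\}. \tag{8}$$

If the algorithm stops, then $\mathrm{UCB}(l)\le\mathrm{LCB}(h)\le\mu_h$, so $h=j^*(G)$ by (8). Thus any output is correct.

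Now consider a round in which $h$ and $l$ are pulled. Just before the pulls, their intervals intersect, since

$$\mathrm{LCB}(h)<\mathrm{UCB}(l)\qquad\text{and}\qquad\mathrm{LCB}(l)\le\hat\mu_l\le\hat\mu_h\le\mathrm{UCB}(h).$$

By (8) and $\mu_h\le\mathrm{UCB}(h)$, the larger right endpoint is at least $\mu_{j^*(G)}$. Let $j\in\{h,l\}$ have the wider interval, and let $k$ be its number of pulls so far. Lemma 3 gives

$$\Delta_j\le|I_h|+|I_l|\le4U(k),$$

so $1\le k\le B_j-1$ by Lemma 2.

Label this round with the pair $(j,k)$. No label is used twice, because the round increases the pull count of $j$. There are therefore at most $\sum_j(B_j-1)$ sampling rounds, and

$$T\le n+2\sum_{j=1}^n(B_j-1)\le2\sum_{j=1}^nB_j.\qquad\square$$

**Remark 1.** The proof allows Step 3 to choose any group with $w^{(G)}>0$. It also uses only the pull of the arm with the wider interval. If that arm alone is pulled, as in [6], [7], [9], the same count gives $T\le\sum_jB_j$, matching Theorem 2.

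## VI. Conclusion

We have recovered the LUCB guarantee of [1], with its constants, from the fact that two intersecting confidence intervals form one interval covering both gaps. The same fact handles successive elimination. Overlap between groups requires no extra argument, since each round is charged to an arm and a pull count regardless of the group selected. The top-$k$ ranking bounds of [1, Cor. 2] are the special case in which the groups are all sets of $n-k+1$ arms.

## Appendix

### A. Proof of the Last Inequality in (7)

For $\delta\in(0,\frac12)$, let $f(\delta)=\log\frac1\delta-(1-2\delta)\log\frac{1-\delta}\delta$. We must show that $f(\delta)\le\log2.4$. Differentiating gives

$$f'(\delta)=2\log\frac{1-\delta}{\delta}-\frac1{1-\delta},\qquad f''(\delta)=-\frac2{\delta(1-\delta)}-\frac1{(1-\delta)^2}\le-8.$$

With $u=\delta-\frac13$, Taylor's theorem yields

$$f(\delta)\le f(\tfrac13)+f'(\tfrac13)u-4u^2\le f(\tfrac13)+\tfrac1{16}f'(\tfrac13)^2.$$

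Since $f(\frac13)=\log3-\frac13\log2<0.868$ and $|f'(\frac13)|=\frac32-2\log2<0.12$, we obtain $f(\delta)<0.87<\log2.4$.
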